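\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\one}{\bm{\mathrm{e}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{A cryptographic barrier to closed-form Lagrange multipliers in two-stage robust optimization with binary uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{LS24} showed that the closed-form Lagrange multiplier of \citet{Sub22} can fail. Their general replacement requires integer data, so its length grows with the precision of the coefficients. We show that this is an obstacle for all efficient methods, even on typical data, if pseudorandom functions can be computed by polynomial-size formulas. This assumption holds if factoring Blum integers is hard. For every fixed $t\ge200$, we construct instances of size $n$ whose coefficients depend on $t$ numbers in $[0,1]$, given to a sufficiently high polynomial precision. For almost all values of these numbers, every multiplier is optimal, and yet every polynomial time algorithm that is always correct returns at least $2^{n^{t/200}}$. Under the same assumption, neither an efficiently computable closed-form expression of polynomial degree nor a strongly polynomial algorithm can provide an optimal multiplier for all instances. Finally, we show unconditionally that, for fixed $t$ and bounded integer variables, an always correct polynomial time algorithm achieves $2^{n^{O(t)}}$ for almost all values at any precision.
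\end{abstract}

\section{Introduction}

In \citet{Sub22}, two-stage robust problems with binary uncertain parameters are solved by moving these parameters from the constraints into a penalty term with a single Lagrange multiplier. Every sufficiently large multiplier is optimal, and that paper proposes a simple closed-form value. \citet{LS24} give a counterexample to this value and restore it under total unimodularity. For bounded problems with integer data, they also compute an optimal multiplier in polynomial time. Fractional data must first be scaled to integers, so that each further digit of precision makes this multiplier larger. On the other hand, multipliers found without any such guarantee were optimal in 377 of their 378 benchmark instances. They suggest looking for more general sufficient conditions, and they leave open whether a given multiplier can be verified efficiently.

In this paper, we ask how small a multiplier an efficient method can guarantee on \emph{typical} data. We consider instances of size $n$ whose coefficients depend on $t$ random fractional parameters; see Section~\ref{sec:background}. Under a standard cryptographic assumption, the answer for large fixed $t$ and high precision is $2^{n^{\Theta(t)}}$. Section~\ref{sec:instances} describes the instances behind the lower bound. They have continuous recourse, and the multiplier zero is optimal for almost all parameter values. Section~\ref{sec:limits} proves that, nevertheless, every efficiently checkable sufficient condition almost always fails to certify a multiplier below $2^{n^{t/200}}$. Section~\ref{sec:closed} deduces that the original formula cannot be repaired by any efficiently computable closed-form expression or strongly polynomial algorithm, however conservative. Section~\ref{sec:upper} proves the upper bound, and Section~\ref{sec:practice} discusses the scope of these results.

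The closest earlier work concerns big-$M$ constants and condition numbers. In bilevel optimization, verifying a big-$M$ is hard \citep{KLPS20}, although a valid one can be computed in polynomial time after clearing denominators \citep{Buc23}. The smallest subdeterminant of a matrix and related condition numbers are NP-hard to approximate \citep{Kha95,Tun99}, and \citet{DKNOV26} develop an initialization without big-$M$ constants for their strongly polynomial algorithms. These hardness results use specially chosen data. They leave room for a method that is always valid and is very conservative only on exceptional inputs. Our lower bound excludes such a method.

The main ingredient is a construction of pseudorandom polynomials of low degree that have small arithmetic formulas. Objects of this kind were sought by \citet{AD08}; see also \citet{FSV18} and \citet{GKSS17}. We are not aware of an earlier construction from a standard assumption. Ours has a fixed number of variables, and we do not claim to settle the questions of those papers, where this number grows.

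\section{Background}\label{sec:background}

We follow the notation of \citet{LS24}. The problem and its Lagrangian are
\begin{gather}
\inf_{\bm x\in\mathcal X}\sup_{\bm\xi\in\Xi}\mathcal Q(\bm x,\bm\xi),\qquad
\mathcal Q(\bm x,\bm\xi)=\inf_{\bm y\in\mathcal Y}\big\{\bm c(\bm\xi)^\top\bm x+\bm d(\bm\xi)^\top\bm y:\bm T\bm x+\bm W\bm y\ge\bm h(\bm\xi)\big\},\tag{$\mathcal P$}\\
\mathcal L(\bm x,\bm\xi,\lambda)=\inf_{\bm y\in\mathcal Y,\ \bm z\in[0,1]^{n_p}}\big\{\bm c(\bm\xi)^\top\bm x+\bm d(\bm\xi)^\top\bm y+\lambda\lVert\bm z-\bm\xi\rVert_1:\bm T\bm x+\bm W\bm y\ge\bm h(\bm z)\big\}.\notag
\end{gather}
Here, $\Xi\subseteq\{0,1\}^{n_p}$, the costs are affine in $\bm\xi$, and $\bm h(\bm\xi)=\bm h_0+\bm H\bm\xi$. We have $\mathcal Y=\mathbb R_+^{nc_2}\times\mathcal Y_{\mathrm d}$, and the subscripts $\mathrm c$ and $\mathrm d$ refer to continuous and discrete second-stage decisions. For a feasible $\bm x$, a multiplier $\lambda\ge0$ is \emph{optimal} if
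\[
\max_{\bm\xi\in\Xi}\mathcal L(\bm x,\bm\xi,\lambda)=\max_{\bm\xi\in\Xi}\mathcal Q(\bm x,\bm\xi).
\]
Note that $\mathcal L\le\mathcal Q$ and that $\mathcal L$ is nondecreasing in $\lambda$. The value proposed in \citet{Sub22} is $u-\ell$, where $u\ge\max_{\bm\xi}\mathcal Q(\bm x,\bm\xi)$ and $\ell$ is a lower bound on the objective over $\Xi\times\mathcal Y$.

To separate the size of a problem from the precision of its data, we use \emph{parametric instances}. In such an instance, every coefficient of $\bm c,\bm d,\bm T,\bm W,\bm h$ is an affine function, with integer coefficients, of a vector $\bm\theta\in[0,1]^t$. The instance also specifies an integer decision $\bm x$, finite bounds on $\mathcal Y_{\mathrm d}$, and integers $u,\ell$ that are valid for all $\bm\theta$. Its \emph{size} $n$ is the length of its sparse encoding, which does not include the value of $\bm\theta$. A \emph{rule} is a deterministic algorithm that receives a parametric instance and a rational $\bm\theta$, and always returns an optimal multiplier.

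Typical data of precision $L$ are modeled by drawing $\bm\theta$ uniformly from $\Theta_L^t$, where
\[
\Theta_L=\{0,2^{-L},2\cdot2^{-L},\dots,1-2^{-L}\}.
\]
A quantity is \emph{negligible} if it decays faster than every inverse polynomial. Logarithms are to base two, and constant factors in $O(\cdot)$ may depend on $t$. For a polynomial $q$, we write $\lVert q\rVert_1$ for the sum of the absolute values of its coefficients. We repeatedly use the following standard estimate.

\begin{lemma}\label{lem:small}
Let $q\ne0$ be an integer polynomial of total degree at most $D$, and let $2^{-L}\le\rho\le1$. If $\bm\theta$ is uniform on $\Theta_L^t$, then $\Pr[\,|q(\bm\theta)|<\rho^D\,]\le3D\rho$.
\end{lemma}
\begin{proof}
We use induction on $t$; the case $t=0$ is clear. Let $q$ have degree $e$ in $\theta_t$, with leading coefficient $q'$. Then $|q'|\ge\rho^{D-e}$ except with probability $3(D-e)\rho$. Fix $\theta_1,\dots,\theta_{t-1}$ with this property and write $q=q'\prod_{i=1}^e(\theta_t-\zeta_i)$ over $\mathbb C$. Each linear factor has modulus below $\rho$ with probability at most $2\rho+2^{-L}\le3\rho$.
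\end{proof}

Our lower bounds rest on the existence of pseudorandom functions with small formulas.

\begin{assumption}\label{ass:prf}
There are a constant $C$ and, for all large $k$, a distribution on Boolean formulas $F:\{0,1\}^k\to\{0,1\}$ with at most $k^C$ nodes, with the following property. Polynomial-size circuits with oracle access have negligible advantage in distinguishing $F$ from a uniformly random function.
\end{assumption}

\citet{NR04} construct such functions, even in $\mathrm{TC}^0$, provided that polynomial-size circuits factor random Blum integers only with negligible probability. They also construct them from the decisional Diffie--Hellman assumption. Either hypothesis therefore suffices for our results.

\section{Hard Instances}\label{sec:instances}

Fix $t$ and an integer $N\ge2$. Let $R=N^5$ and $(\alpha_1,\dots,\alpha_{t+3})=(\theta_1,\dots,\theta_t,0,1,-1)$. Consider the problem with $\mathcal X=\{0\}$ and
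\[
\Xi=\Big\{\bm\xi\in\{0,1\}^{N\times N\times(t+3)}:\sum_k\xi_{ijk}=t+2\ \text{ for all }i,j\in[N]\Big\}.
\]
We drop $\bm x$ from the notation for this problem. Its second stage is the following linear program, in which $c\in\{1,2\}$, $i,j,l\in[N]$ and $k\in[t+3]$.
\begin{subequations}\label{eq:hard}
\begin{align}
\text{minimize}\quad&y_0\notag\\
\text{subject to}\quad&\beta_1+\beta_2=1,\quad\beta_c\ge0,\quad\bm v^{c,0}=\beta_c\one_1,\label{eq:a}\\
&Nv_i^{c,l}=\textstyle\sum_jf_{ij}^{c,l},\quad\big|f_{ij}^{c,l}-\alpha_kv_j^{c,l-1}\big|\le4\xi_{ijk},\label{eq:b}\\
&w_0=2\beta_2-y_0,\quad2w_e=w_{e-1}\ \ (e\in[R]),\label{eq:c}\\
&v_N^{1,N}\le0,\quad v_N^{2,N}\ge w_R,\quad y_0\ge1,\quad\text{all variables in }[-2,2].\label{eq:d}
\end{align}
\end{subequations}
Adding $2$ to each variable other than $y_0$ makes all variables nonnegative. This gives a parametric instance with continuous recourse and size $N^5\le n=O(N^5\log N)$.

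A scenario selects an $N\times N$ matrix $\bm A$, with $A_{ij}=\alpha_k$ for the unique $k$ such that $\xi_{ijk}=0$. Let $q_{\bm\xi}(\bm\theta)$ be the $(N,1)$ entry of $\bm A^N$. This is an integer polynomial of degree at most $N$. Define
\[
\delta(\bm\theta)=\min\{q_{\bm\xi}(\bm\theta):\bm\xi\in\Xi,\ q_{\bm\xi}(\bm\theta)>0\}.
\]

\begin{lemma}\label{lem:instance}
In problem~\eqref{eq:hard}, we always have $1\le\mathcal Q(\bm\xi)\le2$. Moreover, the following hold.
\begin{enumerate}
\item If $\delta(\bm\theta)\ge N^N2^{-R}$, then every $\lambda\ge0$ is optimal.
\item If $\delta(\bm\theta)\le2^{-R}$, then every optimal multiplier is at least $1/\delta(\bm\theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The inequalities in~\eqref{eq:b} with $\xi_{ijk}=1$ are implied by the variable bounds. The others force $\bm v^{c,l}=\bm A\bm v^{c,l-1}/N$, and then all $v$ and $f$ variables lie in $[-1,1]$. With $p=N^{-N}q_{\bm\xi}(\bm\theta)$, we obtain $v_N^{c,N}=\beta_cp$. The first two inequalities of~\eqref{eq:d} become $\beta_1p\le0$ and $y_0\ge\beta_2(2-2^Rp)$. Therefore,
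\[
\mathcal Q(\bm\xi)=\begin{cases}1&\text{if }p\le0,\\ \max\{1,\,2-2^Rp\}&\text{if }p>0.\end{cases}
\]
Under the first condition, $\mathcal Q$ is identically one. Since $1\le\mathcal L\le\mathcal Q$, every multiplier is optimal.

Under the second condition, write $\delta=\delta(\bm\theta)$. The maximum of $\mathcal Q$ is at least $7/4$, and it is attained only when $q_{\bm\xi}(\bm\theta)=\delta$. An optimal $\lambda$ must thus satisfy $\mathcal L(\bm\xi,\lambda)\ge7/4$ for one such scenario. Take $\beta_1=y_0=1$ and determine the other variables from~\eqref{eq:a}--\eqref{eq:c}. Now decrease $f_{N1}^{1,N}$ by $Np\le\delta$ and set $v_N^{1,N}=0$. The resulting point is feasible for the vector $\bm z$ obtained from $\bm\xi$ by raising the zero among the components $\xi_{N1k}$ to $\delta/4$. Hence $\mathcal L(\bm\xi,\lambda)\le1+\lambda\delta/4$, which gives $\lambda\ge1/\delta$.
\end{proof}

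An \emph{arithmetic formula} is a binary tree whose inner nodes are sums or products and whose leaves are variables or constants in $\{0,1,-1\}$. A formula with $\sigma$ nodes computes a polynomial $q$ with $\lVert q\rVert_1\le2^\sigma$. By Horner's scheme, an integer with $b$ bits has a formula with $O(b)$ nodes. The next lemma is the construction of \citet{Val79}.

\begin{lemma}\label{lem:universal}
Every polynomial in $\bm\theta$ that has an arithmetic formula with at most $N-2$ nodes equals $q_{\bm\xi}$ for some $\bm\xi\in\Xi$.
\end{lemma}
\begin{proof}
Represent a leaf by a path of two arcs, labeled by the leaf and by $1$. Represent products and sums by series and parallel composition. We obtain an acyclic digraph without parallel arcs on at most $N$ vertices. The polynomial is the sum, over its source--sink paths, of the products of the labels. Number the source $1$ and the sink $N$, and add a loop with label $1$ at the sink. Let $A_{ij}$ be the label of the arc from $j$ to $i$, or zero if there is none.
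\end{proof}

\section{Limits of Sufficient Conditions}\label{sec:limits}

We can now state our main result.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:prf} holds, and fix $t\ge200$. Let $s\to\infty$ through multiples of $20$, consider problem~\eqref{eq:hard} with $N=s^{32}$, and put $B=s^{t-1}/5$. Its size $n$ satisfies $n^{t/200}\le B\le n^t$ for large $s$. Let $L\ge15B$ be polynomially bounded in $n$, and let $\bm\theta$ be uniform on $\Theta_L^t$. Then each of the following holds except with negligible probability.
\begin{enumerate}
\item Every $\lambda\ge0$ is an optimal multiplier.
\item Any given polynomial time test rejects $\bm\theta$, provided that it accepts only data for which some $\lambda<2^B$ is optimal.
\item Any given polynomial time rule returns a multiplier of at least $2^B$.
\end{enumerate}
\end{theorem}

The test and the rule may inspect every bit of $\bm\theta$, and their running times may be arbitrary polynomials depending on $t$. For $L=15B$, the rule must return a number with at least $L/15$ bits, although the precision $L$ can be an arbitrarily high power of the size $n$.

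Before the proof, we explain its idea. By Lemmas~\ref{lem:instance} and~\ref{lem:universal}, a large multiplier is needed whenever a small formula takes a tiny positive value at $\bm\theta$. Such points are very rare. However, we construct a distribution on them that cannot be distinguished efficiently from the uniform one. A rule must return a large value on the former, and so it does the same on the latter. This use of an algorithm as a distinguisher follows \citet{RR97}.

Our points lie next to the graph of a secret polynomial $g$ in $t-1$ variables. The difficulty is that $g$ must supply far more random-looking digits than its formula has nodes. Arithmetizing a Boolean pseudorandom function is not enough. The resulting polynomial looks random on a small grid, but its degree exceeds the side of that grid, and its values elsewhere may reveal the function. We hide these other values by adding further pseudorandom terms on boxes of geometrically decreasing side. The boxes eventually fill a grid whose side \emph{exceeds} the degree, and then the values on this grid determine the whole polynomial. Masking a product by a random polynomial is familiar from \citet{BGW88}; here, the masks must themselves have small formulas.

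\subsection{Pseudorandom Polynomials}

In the next lemma, the number of coefficients is $\Delta^r$, whereas the exponent in the formula size does not depend on $r$. Distances between distributions are in total variation.

\begin{lemma}\label{lem:prp}
Suppose that Assumption~\ref{ass:prf} holds, and fix $r\ge1$. For all large integers $\Delta$, there are a positive integer $K\le2^{\Delta^3}$ and random polynomials $g,G\in\mathbb Q[X_1,\dots,X_r]$, of degree less than $\Delta$ in each variable, with the following properties.
\begin{enumerate}
\item The polynomial $Kg$ always has an arithmetic formula with $O(\Delta^7)$ nodes.
\item If $p$ is an integer polynomial of total degree less than $\Delta$ and $\lVert p\rVert_1\le2^\Delta$, then the distributions of $G$ and $G+p$ are at distance at most $\Delta^r2^{-\Delta}$.
\item The tables of values of $g$ and $G$ on $\{0,\dots,\Delta-1\}^r$ have length polynomial in $\Delta$. Circuits of polynomial size have negligible advantage in distinguishing them.
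\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $C$ is an integer and that the Boolean formulas use only binary conjunctions and negations. Let $k=\lfloor\Delta^{1/(2rC)}\rfloor$, $\sigma=k^C\le\Delta^{1/(2r)}$ and $\Gamma=(\Delta!)^r$. Note that $\Delta$ is polynomially bounded in $k$.

\emph{The boxes.} Split $\{0,\dots,\Delta-1\}$ from left to right into intervals, giving the interval that starts at $o$ exactly $\omega=\lceil(\Delta-o)/\sigma\rceil$ elements. Then
\begin{equation}\label{eq:degree}
o+\sigma(\omega-1)<\Delta.
\end{equation}
Each interval takes at least a fraction $1/\sigma$ of the remaining elements, so there are at most $1+\sigma\ln\Delta$ intervals. Their $r$-fold products partition the grid into $S\le(1+\sigma\ln\Delta)^r\le\Delta$ boxes. Number the boxes lexicographically. If $\bm o$ is the smallest corner of box $j$, define
\[
P_j(\bm X)=\prod_{l=1}^r\binom{X_l}{o_l}.
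\]
On the grid, $P_j$ takes integer values in $[0,2^{r\Delta}]$. On box $j$, these values are positive divisors of $\Gamma$. On every earlier box, $P_j$ vanishes, because some coordinate $l$ is smaller than $o_l$.

\emph{The polynomials.} Draw independent formulas $F_1,\dots,F_S$ from the distribution in Assumption~\ref{ass:prf}. We apply them to pairs $(\bm a,i)$ consisting of a grid point and an integer $0\le i<\Delta^3$. Such a pair is written in binary, coordinate by coordinate, and padded to $k$ bits.

For $0\le i<j\Delta^2$, we turn $F_j(\cdot,i)$ into a polynomial $\tilde F_{j,i}(\bm X)$. Replace conjunctions by products and negations by subtraction from one. Replace each bit of $a_l$ by the polynomial in $X_l$ that interpolates this bit on the $l$th side of box $j$. If that side starts at $o$ and has $\omega$ elements, Newton's formula writes the interpolant as
\begin{equation}\label{eq:newton}
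\sum_{e<\omega}c_e\binom{X_l-o}{e},\qquad c_e\in\mathbb Z,\quad|c_e|\le2^e.
\end{equation}
On the entire grid, its values are integers of absolute value at most $2^{3\Delta}$. By induction on the formula, the values of $\tilde F_{j,i}$ on the grid are integers of absolute value at most $2^{3\Delta\sigma}$. On box $j$, they agree with $F_j(\cdot,i)$. Now set
\[
Z_j=\sum_{0\le i<j\Delta^2}2^i\tilde F_{j,i},\qquad g=\sum_{j=1}^S\Gamma^{-j}P_jZ_j.
\]
Since $F_j$ has at most $\sigma$ leaves, \eqref{eq:degree} shows that $g$ has degree less than $\Delta$ in each variable.

For $\bm a$ in box $j$, put $\gamma_{\bm a}=\Gamma^{-j}P_j(\bm a)$, and let $U_{\bm a}$ be uniform on $\{0,\dots,2^{j\Delta^2}-1\}$, independently for all $\bm a$. Let $G$ be the polynomial of degree less than $\Delta$ in each variable with $G(\bm a)=\gamma_{\bm a}U_{\bm a}$ on the grid.

\emph{Property 1.} Take $K=\Gamma^{S+1}(\Delta!)^\sigma$, so that $\log K=O(\Delta^2\log\Delta)$. After multiplication by $\Delta!$, the polynomial~\eqref{eq:newton} has a formula with $O(\Delta^2\log\Delta)$ nodes. The same bound holds for $\Gamma P_j$ and $\Gamma^{S-j}$. In $\tilde F_{j,i}$, scale each subformula with $e$ leaves by $(\Delta!)^e$. Products remain products, and a negation becomes a subtraction from the integer $(\Delta!)^e$. Hence $(\Delta!)^\sigma\tilde F_{j,i}$ has a formula with $O(\sigma\Delta^2\log\Delta)=O(\Delta^3)$ nodes. Horner's scheme gives $O(\Delta^6)$ nodes for $(\Delta!)^\sigma Z_j$. Thus
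\[
Kg=\sum_{j=1}^S\Gamma^{S-j}\,(\Gamma P_j)\,\big((\Delta!)^\sigma Z_j\big)
\]
has a formula with $O(\Delta^7)$ nodes.

\emph{Property 2.} For $\bm a$ in box $j$, adding $p$ shifts $U_{\bm a}$ by $p(\bm a)/\gamma_{\bm a}$. This is an integer, and its absolute value is at most $2^\Delta\Delta^\Delta\Gamma^j\le2^{j\Delta^2-\Delta}$. The shift moves the distribution of $U_{\bm a}$ by at most $2^{-\Delta}$. We sum over the $\Delta^r$ grid points.

\emph{Property 3.} The bounds above show that both tables have polynomial length. For $\bm a$ in box $j$, all terms of $g$ after the $j$th vanish. Therefore,
\begin{equation}\label{eq:triangular}
g(\bm a)=\gamma_{\bm a}\big(Z_j(\bm a)+E_{\bm a}\big),\qquad
E_{\bm a}=\sum_{j'<j}\frac{\Gamma^{j-j'}}{P_j(\bm a)}\,P_{j'}(\bm a)Z_{j'}(\bm a).
\end{equation}
The number $E_{\bm a}$ is an integer that depends only on $F_1,\dots,F_{j-1}$. Since $\sigma\le\sqrt\Delta$ and $\log\Gamma=O(\Delta\log\Delta)$, it satisfies
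\begin{equation}\label{eq:shift}
|E_{\bm a}|\le2^{j\Delta^2}\,2^{r\Delta+3\Delta\sigma}\sum_{e\ge1}\big(\Gamma2^{-\Delta^2}\big)^e\le2^{j\Delta^2-\Delta}.
\end{equation}
Let $\mathcal T_j$ be the table that agrees with $g$ on boxes $1,\dots,j$ and with $G$ on the other boxes. By~\eqref{eq:triangular}, the formula $F_j$ enters $\mathcal T_j$ only through the numbers $Z_j(\bm a)$ for $\bm a$ in box $j$. Their binary digits are the Boolean values $F_j(\bm a,i)$, taken at distinct inputs. After the other random choices are fixed, a polynomial-size circuit with oracle access to $F_j$ can thus produce $\mathcal T_j$.

By Assumption~\ref{ass:prf}, replacing these numbers $Z_j(\bm a)$ by $U_{\bm a}$ changes the acceptance probability of a polynomial-size distinguisher negligibly. The bound is uniform in $j$ and in the fixed choices, since the best ones can be built into the circuit. By~\eqref{eq:shift}, subsequently deleting the shifts $E_{\bm a}$ on box $j$ moves the distribution by at most $\Delta^r2^{-\Delta}$. The result is $\mathcal T_{j-1}$. Summing over $j\le S\le\Delta$ completes the proof, because $\mathcal T_S$ and $\mathcal T_0$ are the tables of $g$ and $G$.
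\end{proof}

\subsection{From Polynomials to Problem Data}

To use the second property in Lemma~\ref{lem:prp}, we show that the admissible shifts $p$ take densely spaced values at a typical point.

\begin{lemma}\label{lem:dense}
Fix $r\ge1$, let $s$ be a large even integer, and let $L\ge3s^r$. All but a fraction $2^{-s}$ of the points $\bm\vartheta\in\Theta_L^r$ have the following property. For every $\tau\in[0,1]$, there is an integer polynomial $p$ of total degree less than $s^4$ with
\[
\lVert p\rVert_1\le2^{s^4}\qquad\text{and}\qquad|p(\bm\vartheta)-\tau|\le2^{-s^r/2}.
\]
\end{lemma}
\begin{proof}
For $i\in[r]$, let $\mathcal H_i$ consist of the nonzero polynomials in the first $i$ variables with coefficients in $\{0,1,-1\}$ and degree less than $s$ in each variable. Apply Lemma~\ref{lem:small} with $D=rs$ and $\rho=2^{-3s^i}$. Except with probability $\sum_i3rs(3/8)^{s^i}\le2^{-s}$, every member of every $\mathcal H_i$ has absolute value at least $2^{-3rs^{i+1}}$ at $\bm\vartheta$. Fix such a point.

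The $2^{s^i}$ polynomials with the same monomials and with coefficients in $\{0,1\}$ take values in $[0,s^i]$. Two of these values differ by at most $2^{-s^i/2}$. Taking the difference with the appropriate sign gives $p_i\in\mathcal H_i$ with
\[
p_i(\bm\vartheta)=2^{-b_i},\qquad s^i/2\le b_i\le3rs^{i+1}.
\]
Let $e\in\{1,\dots,s^r/2\}$. Subtract from $e$ the largest possible integer multiples of $b_r,\dots,b_1$ in turn, and then take one more copy of $b_1$. The chosen terms sum to a number in $[e,e+b_1]$. There are $O(s^2)$ of them, because $e\le b_r$ and $b_{i+1}/b_i\le6rs^2$. The corresponding product $\Pi_e$ of the polynomials $p_i$ therefore satisfies
\[
2^{-e-b_1}\le\Pi_e(\bm\vartheta)\le2^{-e},\qquad\deg\Pi_e=O(s^3),\qquad\lVert\Pi_e\rVert_1\le2^{O(s^2\log s)}.
\]
Starting from $\tau$, subtract for $e=1,\dots,s^r/2$ the largest integer multiple of $\Pi_e(\bm\vartheta)$ that leaves a nonnegative remainder. After step $e$, the remainder is at most $2^{-e}$. Hence each integer coefficient is at most $2^{b_1+1}=2^{O(s^2)}$. The resulting combination of the $\Pi_e$ is the required polynomial.
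\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $r=t-1$ and $\Delta=s^4$, so that $N=\Delta^8$ and $R=s^{160}$. For large $s$, we have $s^{160}\le n\le s^{161}$. This gives the stated bounds on $B$, and also $R\le B$.

For the first assertion, apply Lemma~\ref{lem:small} with $D=N$ and $\rho=2^{-N^3}$ to every nonzero $q_{\bm\xi}$. Except with probability $3N(t+3)^{N^2}2^{-N^3}$, we obtain $\delta(\bm\theta)\ge2^{-N^4}\ge N^N2^{-R}$. Lemma~\ref{lem:instance} then shows that every multiplier is optimal.

For the other assertions, we associate a random point $\Psi(f)=(\bm\vartheta,\theta_t)\in\Theta_L^t$ with a polynomial $f$ in $r$ variables. Draw $\bm\vartheta$ uniformly from $\Theta_L^r$ and $\nu$ uniformly from $\{1,\dots,2^{L-s^r/4}\}$, and set
\[
\theta_t=2^{-L}\Big(\big(\lfloor2^Lf(\bm\vartheta)\rfloor+\nu\big)\bmod2^L\Big).
\]
Let $g$, $G$ and $K$ be as in Lemma~\ref{lem:prp}. We establish three facts.
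\begin{enumerate}
\item \emph{At $\bm\theta=\Psi(g)$, every optimal multiplier is at least $2^B$.} By construction, some integer $w$ satisfies
\[
0<\theta_t+w-g(\bm\vartheta)\le2^{-s^r/4}.
\]
The first property in Lemma~\ref{lem:prp} implies $|w|\le2^{O(\Delta^7)}$. Thus the polynomial $q=K(X_t+w)-Kg$ has a formula with $O(\Delta^7)\le N-2$ nodes. By Lemma~\ref{lem:universal},
\[
\delta(\bm\theta)\le q(\bm\theta)\le2^{s^{12}-s^r/4}\le2^{-B}\le2^{-R}.
\]
The claim follows from Lemma~\ref{lem:instance}.

\item \emph{The distribution of $\Psi(G)$ is at negligible distance from the uniform one.} Condition on a point $\bm\vartheta$ with the property in Lemma~\ref{lem:dense}. Draw $\tau$ uniformly from $\Theta_L$, independently of $G$ and $\nu$, and let $p$ be the polynomial supplied by that lemma. For each value of $\tau$, replacing $G$ by $G+p$ moves the distribution of $\theta_t$ by at most $\Delta^r2^{-\Delta}$. Next, the integers
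\[
\lfloor2^L(G+p)(\bm\vartheta)\rfloor\qquad\text{and}\qquad\lfloor2^LG(\bm\vartheta)\rfloor+2^L\tau
\]
do not depend on $\nu$ and differ by at most $2^{L+1-s^r/2}$. Since $\nu$ is added, replacing the first by the second moves the distribution by at most $2^{1-s^r/4}$. After both replacements, $\theta_t$ is exactly uniform, because $2^L\tau$ is uniform modulo $2^L$.

\item \emph{Polynomial-size circuits have negligible advantage in distinguishing $\Psi(g)$ from $\Psi(G)$.} By interpolation, these points can be sampled in polynomial time from the tables of $g$ and $G$. The claim is thus a consequence of the third property in Lemma~\ref{lem:prp}.
\end{enumerate}
By the first fact, a test as in the second assertion never accepts $\Psi(g)$. By the other two facts, it accepts a uniform point with negligible probability. Finally, running a rule and checking whether its output is below $2^B$ is such a test, which proves the third assertion.
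\end{proof}

\section{Absence of Closed-Form Multipliers}

We now return to the search for a formula. We first exclude two broad classes of rules, and then show that the doubly exponential dependence on $t$ in Theorem~\ref{thm:main} is the correct one.

\subsection{Closed-Form and Strongly Polynomial Rules}\label{sec:closed}

In the following definitions, $\pi$ is a polynomial that depends on the rule but not on $t$.

We call a rule \emph{closed-form} if every parametric instance of size $n$ has a list of at most $2^{\pi(n)}$ integer polynomials $f(\bm\theta,\lambda)$ with the following properties. Each has degree at most $\pi(n)$ and satisfies $\lVert f\rVert_1\le2^{\pi(n)}$. Moreover, for every $\bm\theta$, the output is at most the modulus of a root of some $f(\bm\theta,\cdot)$ in the list that is not identically zero. We do not restrict how the rule chooses among them.

For example, take any expression of polynomial length formed with $+,-,\times,\div,\max$ and $\min$ from the data, their subdeterminants, and optimal values of linear programs in these data. Once we fix an optimal basis for each program and the outcome of each comparison, its value is a quotient of polynomials of the required degree and norm. The expression is therefore closed-form.

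We call a rule \emph{strongly polynomial} if it runs in polynomial time and obtains its output from $\bm\theta$, $0$ and $1$ by at most $\pi(n)$ arithmetic operations and sign tests. It has no other access to $\bm\theta$; in particular, it cannot read denominators. As usual, the length of every number that it forms must be bounded by $\pi$ of the total input length.

\begin{theorem}\label{thm:closed}
Suppose that Assumption~\ref{ass:prf} holds. Then no polynomial time rule for parametric instances with continuous recourse, and with any number of parameters, is closed-form or strongly polynomial.
\end{theorem}
\begin{proof}
Consider such a rule on the instances of Theorem~\ref{thm:main}. Write $\pi=\pi(n)$ and assume $\pi\ge n$. We show that, if $L\ge6\pi$, the output is at most $2^{\pi'(n)}$ with probability at least $1/2$, for a polynomial $\pi'$ independent of $t$ and $L$. This contradicts Theorem~\ref{thm:main} once $t$ is so large that $n^{t/200}$ outgrows $6\pi$ and $\pi'$. There are two cases.
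\begin{enumerate}
\item Suppose that the rule is closed-form. Apply Lemma~\ref{lem:small}, with $\rho=2^{-2\pi-3}$, to the leading coefficient in $\lambda$ of each nonzero polynomial in the list. With probability at least $1/2$, all of them have absolute value at least $\rho^\pi$ at $\bm\theta$. Cauchy's root bound then shows that the output is at most $1+2^\pi\rho^{-\pi}$.

\item Suppose that the rule is strongly polynomial. Its possible executions form a ternary tree with at most $4^\pi$ nodes. The number formed, tested or returned at a node is a quotient of two polynomials in $\bm\theta$ of degree at most $2^\pi$. The denominator is nonzero whenever the node is executed. Let $\bm\theta^\circ$ be the truncation of $\bm\theta$ to $6\pi$ bits.

We pass from $\bm\theta$ to $\bm\theta^\circ$ one coordinate at a time. At step $i$, the other coordinates are independent of $\theta_i$. Fix them, and regard each numerator and denominator as a univariate polynomial. Those that are identically zero do not change in this step. Except with probability $2\cdot4^\pi\cdot2^\pi\cdot3\cdot2^{-4\pi}=6\cdot2^{-\pi}$, the coordinate $\theta_i$ is at distance at least $2^{-4\pi}$ from all complex roots of the others. In that event, truncation multiplies each linear factor by a number within $2^{-2\pi}$ of one.

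Hence, for large $n$ and with probability at least $1/2$, the $t$ steps together multiply every numerator and denominator by a factor in $[1/2,2]$. The rule then follows the same path on $\bm\theta$ and $\bm\theta^\circ$, and its two outputs differ by a factor of at most four. Since $t\le n$, the length of the input with $\bm\theta^\circ$ is bounded by a fixed polynomial in $n$. So is the length of its output.\qedhere
\end{enumerate}
\end{proof}

\subsection{An Upper Bound}\label{sec:upper}

The next theorem requires no complexity assumption and allows mixed-integer recourse. We combine the duality argument behind \citet[Theorem~3]{LS24} with lattice reduction, which is used in a similar way by \citet{FT87} and \citet{FK89}. Recall that the algorithm of \citet{LLL82} finds, in polynomial time, a nonzero vector in a rational lattice of rank $M$ that is at most $2^M$ times as long as a shortest one.

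\begin{theorem}\label{thm:upper}
For every fixed $t\ge1$, there is a polynomial time rule for parametric instances with $t$ parameters that has the following property. For every instance of size $n$ and every precision $L$, its output is at most $2^{O(n^{2t+2})}$ for all but a fraction $2^{-n}$ of the points $\bm\theta\in\Theta_L^t$.
\end{theorem}
\begin{proof}
For $\bm\xi\in\Xi$ and $\bm y_{\mathrm d}\in\mathcal Y_{\mathrm d}$, let $\bm b=\bm h(\bm\xi)-\bm T\bm x-\bm W_{\mathrm d}\bm y_{\mathrm d}$. Every subdeterminant of
\begin{equation}\label{eq:border}
\begin{bmatrix}\bm W_{\mathrm c}&\bm H&\bm b\\ \bm d_{\mathrm c}(\bm\xi)^\top&\bm0&0\end{bmatrix}
\end{equation}
is an integer polynomial $q(\bm\theta)$ of degree at most $n$. We can compute an integer $E=2^{O(n^2)}$, independent of $\bm\xi$ and $\bm y_{\mathrm d}$, with $\lVert q\rVert_1\le E$ for all of them. Suppose that $\eta\in(0,1]$ is a lower bound on all nonzero values $|q(\bm\theta)|$ of these subdeterminants. We claim that
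\begin{equation}\label{eq:lambda}
\bar\lambda=E\max\{1,u-\ell\}/\eta
\end{equation}
is optimal. Let $(\bm y_{\mathrm c},\bm y_{\mathrm d},\bm z)$ be feasible in $\mathcal L(\bm x,\bm\xi,\bar\lambda)$. Every $\bm\mu\ge\bm0$ satisfies
\begin{equation}\label{eq:weak}
\bm\mu^\top\bm W_{\mathrm c}\bm y_{\mathrm c}\ge\bm\mu^\top\bm b-\lVert\bm H^\top\bm\mu\rVert_\infty\lVert\bm z-\bm\xi\rVert_1.
\end{equation}
Consider the linear program $\min\{\bm d_{\mathrm c}(\bm\xi)^\top\bm y':\bm W_{\mathrm c}\bm y'\ge\bm b,\ \bm y'\ge\bm0\}$.
\begin{enumerate}
\item Suppose that it is feasible. It is bounded because $\ell$ is finite, so its dual has an optimal vertex $\bm\mu$. By Cramer's rule, each entry of $\bm H^\top\bm\mu$ is, up to sign, a quotient of subdeterminants of~\eqref{eq:border}. Hence $\lVert\bm H^\top\bm\mu\rVert_\infty\le E/\eta\le\bar\lambda$. By~\eqref{eq:weak} and dual feasibility, $\bm d_{\mathrm c}(\bm\xi)^\top\bm y_{\mathrm c}+\bar\lambda\lVert\bm z-\bm\xi\rVert_1\ge\bm\mu^\top\bm b$. The Lagrangian objective is thus at least $\mathcal Q(\bm x,\bm\xi)$.
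\item Suppose that it is infeasible. By Farkas' lemma, an extreme ray of $\{\bm\mu\ge\bm0:\bm W_{\mathrm c}^\top\bm\mu\le\bm0\}$ satisfies $\bm\mu^\top\bm b>0$. Scale it so that its nonzero entries are the signed minors given by Cramer's rule. Then $\bm\mu^\top\bm b$ and the entries of $\bm H^\top\bm\mu$ are, up to sign, subdeterminants of~\eqref{eq:border}. Now~\eqref{eq:weak} gives $\lVert\bm z-\bm\xi\rVert_1\ge\eta/E$. The Lagrangian objective is at least $\ell+\bar\lambda\eta/E\ge u\ge\mathcal Q(\bm x,\bm\xi)$.
\end{enumerate}
This proves the claim, and it remains to compute $\eta$. If $D$ is the least common denominator of the entries of $\bm\theta$, then $\eta=D^{-n}$ is always valid. To improve on it, let $M\le(n+1)^t$ be the number of monomials of degree at most $n$, and set
\[
J=2^{M+1}E,\qquad\rho=\frac{2^{-n}}{3n(2J+1)^M},\qquad\Lambda=2J\rho^{-n}.
\]
Identify polynomials with their coefficient vectors, and apply lattice reduction to $\{(q,\Lambda q(\bm\theta)):q\in\mathbb Z^M\}$. If the vector found is longer than $J$, then every nonzero lattice vector is longer than $2E$. In that case, $|q(\bm\theta)|\ge1/\Lambda$ whenever $0<\lVert q\rVert_1\le E$, and we use $\eta=\max\{D^{-n},1/\Lambda\}$. Otherwise, we use $\eta=D^{-n}$. Returning~\eqref{eq:lambda} defines a polynomial time rule.

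If $2^{-L}>\rho$, then $\eta\ge2^{-nL}\ge\rho^n$ for every $\bm\theta\in\Theta_L^t$. If $2^{-L}\le\rho$, apply Lemma~\ref{lem:small} to all nonzero $q$ with coefficients in $[-J,J]$. Except with probability $2^{-n}$, all of them satisfy $\Lambda|q(\bm\theta)|\ge2J$. The lattice then has no nonzero vector of length at most $J$, and so $\eta\ge1/\Lambda$. In both cases, $\log\bar\lambda=O(nM(M+n^2))=O(n^{2t+2})$.
\end{proof}

\begin{remark}
The lower bound extends to big-$M$ constants for dual variables. Let $\kappa$ bound the entries of all vertices of the dual polyhedron of~\eqref{eq:hard}. Every column of $\bm H$ has $\ell_1$-norm $16N$, so~\eqref{eq:weak} shows that $16N\kappa$ is an optimal multiplier. In the setting of Theorem~\ref{thm:main}, a polynomial time algorithm that always returns a valid $\kappa$ must therefore almost always return at least $2^B/(16N)$.
\end{remark}

\subsection{Scope and Practical Considerations}\label{sec:practice}

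Some complexity assumption is needed in Theorem~\ref{thm:main}. If $\mathrm P=\mathrm{NP}$, then the largest valid $\eta$ in~\eqref{eq:lambda} can be computed in polynomial time. By Lemma~\ref{lem:small}, the resulting multiplier is typically at most $2^{n^{O(1)}}$, with an exponent that does not depend on $t$.

Our results are asymptotic, and we have not optimized the constant $200$. Each parameter occurs in many coefficients of~\eqref{eq:hard}, and we prove nothing about instances whose coefficients are all perturbed independently. Theorem~\ref{thm:closed} does not cover real-number algorithms that form numbers of exponential length. Sufficient conditions for special structures, such as total unimodularity, are also unaffected.

Within these limits, the results support the strategy of \citet{LS24}, who work with a small multiplier and check it at the end by solving a harder optimization problem. Under Assumption~\ref{ass:prf}, a small multiplier can be correct for almost all data while every polynomial time check almost always fails to confirm it. In general, their final optimization step therefore cannot be replaced by an inexpensive formula, even one with a very large safety factor.

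\end{document}
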